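# On the exactness in probability of penalty functions for stochastic mathematical programs with equilibrium constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**

Evgrafov and Patriksson showed that exact penalties for the individual scenarios of a stochastic mathematical program with equilibrium constraints (SMPEC) need not combine into an exact penalty. We prove that, for piecewise affine residuals, exactness is lost only on an event of vanishing probability. Consider a feasible problem with compact polyhedral decision sets and data having integrable bounds and Lipschitz constants, and penalize all random constraints by their expected residual. As the penalty parameter grows, the global solutions satisfy the constraints exactly with probability tending to one. For subanalytic residuals composed with an increasing concave function $\psi$, the same holds for all such problems if and only if $\psi(\sqrt t)=O(\psi(t))$ at zero. Thus $1/\ln(1+1/t)$ works, and no power of $t$ does. No constraint qualification is needed, the distribution is arbitrary, and any finite number of stages is allowed. For two stages we characterize when the penalized designs are feasible at a finite parameter for every admissible objective. We also treat the discretization of semialgebraic problems and asymptotically feasible stationary points of piecewise affine ones.

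**Keywords:** Equilibrium constraints, stochastic programming, exact penalization, error bounds, subanalytic sets, distribution sensitivity.

## 1 Introduction

Equilibrium constraints violate the usual constraint qualifications, and a standard remedy is to move them into the objective function. For a deterministic problem with a Lipschitz objective and a compact domain, nothing is lost in this way. A finite multiple of the residual is an exact penalty when the data are affine, and a finite multiple of a fractional power of it is exact when they are subanalytic (Refs. 3–5). Evgrafov and Patriksson (Ref. 1) observed that this theory breaks down for the stochastic programs introduced in Ref. 2. We determine what remains of it.

Let $(\Omega,\mathfrak S,\mathrm P)$ be a probability space. The problem is

$$
\begin{aligned}
\min\ &\mathrm E[f(x,\boldsymbol\xi(\omega),\omega)]\\
\text{s.t. }&(x,\boldsymbol\xi(\omega))\in\mathcal Z(\omega),\quad \boldsymbol\xi(\omega)\in\mathcal S(x,\omega),\quad \text{P-a.s.}
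\end{aligned}
\tag{SMPEC}
$$

Here $\mathcal Z(\omega)$ describes the joint upper-level constraints, and $\mathcal S(x,\omega)$ is the solution set of the variational inequality with mapping $T(x,\cdot,\omega)$ and closed convex feasible set $\mathcal Y(x,\omega)$. The design $x$ and the state $\xi$ range over compact sets $D_1$ and $D_2$.

A *residual* is a function $G\ge0$ that vanishes exactly when both constraints hold, for example

$$
G(x,\xi,\omega)=\operatorname{dist}\big((x,\xi),\mathcal Z(\omega)\big)+\big|\xi-\Pi_{\mathcal Y(x,\omega)}(\xi-T(x,\xi,\omega))\big|, \tag{1}
$$

where $\Pi$ is the Euclidean projection. A *profile* is a continuous, concave, strictly increasing function $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The penalized problem is

$$
\min_{x\in D_1,\ \boldsymbol\xi(\omega)\in D_2}\ \mathrm E\big[f(x,\boldsymbol\xi(\omega),\omega)+\mu\,\psi\big(G(x,\boldsymbol\xi(\omega),\omega)\big)\big].
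\tag*{$(\mathrm{SMPEC})_\mu$}
$$

In Example 5.1 of Ref. 1 the constraint is $0\le x\le\omega$, with $\omega$ uniform on $[0,1]$. Only $x=0$ is feasible, while the penalized solution is $1/(\mu+2)$. Accordingly, Theorem 5.1 there asserts only that the optimal values converge and that limit points of the penalized designs are optimal. In that example, however, the penalized design fails in only a fraction $1/(\mu+2)$ of the scenarios. We call a penalty *exact in probability* if

$$
\lim_{\mu\to\infty}\ \sup\big\{\mathrm P\big(G(x,\boldsymbol\xi(\omega),\omega)>0\big)\ \big|\ (x,\boldsymbol\xi)\text{ solves }(\mathrm{SMPEC})_\mu\big\}=0 .
$$

For finitely many scenarios this is ordinary exactness. It does not follow from convergence, since a design with a tiny residual may admit no feasible equilibrium in any scenario.

Our main result is that, under feasibility and an integrable Lipschitz condition, every profile is exact in probability for piecewise affine residuals. For the class of subanalytic residuals, the profiles with this property are precisely those for which

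$$
\psi(\sqrt t)\le C\psi(t),\qquad 0\le t\le1, \tag{2}
$$

with some constant $C$. The fractional powers of the deterministic theory are therefore insufficient. An admissible profile is

$$
\psi_*(t):=\frac1{\ln(1+1/t)}=\int_0^1t^s(1+t)^{1-s}\,ds,
$$

which satisfies (2) with $C=2$.

The closest earlier results compare penalized and chance-constrained programs (Refs. 6, 7). They make the violation probability small under the assumption that each constraint function vanishes with probability zero at each design. Equations and complementarity conditions contradict this assumption at every feasible design. Finite distributions are treated in Ref. 8. The exact penalty results for stochastic programs in Refs. 9–11 rest on constraint qualifications or related regularity conditions. Refs. 12, 13 bound the violation probability when the constraints are imposed exactly on a sample. Error bounds in the mean, which Corollary 3.1 characterizes in our setting, are a standing hypothesis for random projection methods (Refs. 14, 15).

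The paper is organized as follows. Section 2 contains a geometric lemma on the restoration of feasibility. Section 3 proves exactness in probability for any number of stages and derives a criterion for exactness at a finite parameter. Section 4 applies the result to the truss problem of Ref. 1. Section 5 shows that (2) is necessary. Section 6 deals with discretization and stationary points.

## 2 Restoration of feasibility

Distances are measured in the maximum norm $|\cdot|$. We put $d(z,A):=\min\{1,\operatorname{dist}(z,A)\}$ and $d(z,\emptyset):=1$. Every profile is subadditive and satisfies $\psi(\lambda t)\le\max\{1,\lambda\}\psi(t)$.

We treat two settings at once.

- In the **affine setting**, a set is *tame* if it is a finite Boolean combination of half-spaces, and $\psi$ is any profile.
- In the **subanalytic setting**, a set is *tame* if it is globally subanalytic, and $\psi$ satisfies (2). Semialgebraic sets and compact subanalytic sets are tame. All arguments remain valid if "tame" is read as "semialgebraic".

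A function is tame if its graph is. These classes are o-minimal structures (Refs. 16, 17), so sets defined from tame sets by first-order formulas are tame. We put $\dim\emptyset=-1$ and use two facts.

**(F1)** If $V\neq\emptyset$ is tame and a tame set $A\subset V$ has empty interior relative to $V$, then $\dim\operatorname{cl}A<\dim V$ (Ref. 16, Chapter 4, Section 1).

**(F2)** Let $\rho,\gamma\ge0$ be continuous tame functions on a compact set, with $\rho=0$ wherever $\gamma=0$. Then $\rho\le\kappa\gamma^\theta$ for some $\kappa>0$ and $\theta\in(0,1]$. In the affine setting one can take $\theta=1$.

Fact (F2) is the Łojasiewicz inequality (Ref. 18, Theorem 6.4). In the affine setting it follows by comparing values at the vertices of a triangulation on whose simplices both functions are affine. Iterating (2) where needed, we obtain in both settings

$$
\psi(\rho)\le\kappa'\psi(\gamma). \tag{3}
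$$

The next lemma says that feasibility can be restored by a small change of the state alone, unless the design is close to a set of lower dimension. Its first step is the known generic continuity of tame set-valued maps (cf. Ref. 19).

**Lemma 2.1 (Restoration).** *Let $V\subset\mathbb R^n$ and $\Xi\subset\mathbb R^m$ be nonempty, compact and tame, where $n,m\ge0$. Let $\gamma\ge0$ be continuous and tame on $V\times\Xi$, and put $W_y:=\{\xi\in\Xi\mid\gamma(y,\xi)=0\}$. Then there are a constant $\kappa$ and a compact tame set $N\subset V$ with $\dim N<\dim V$ such that*

$$
\min\big\{\psi(d(y,N)),\ \psi(d(\xi,W_y))\big\}\le\kappa\,\psi(\gamma(y,\xi)),\qquad (y,\xi)\in V\times\Xi .
$$

*Proof.* The tame function $e(y,\xi):=d(\xi,W_y)$ is lower semicontinuous in $y$ and 1-Lipschitz in $\xi$. Let $A$ be the tame set of those $y\in V$ at which $e(\cdot,\xi)$ is discontinuous for some $\xi\in\Xi$. By the Lipschitz property it is enough to test a countable dense set of points $\xi$. A semicontinuous function is continuous outside a meagre set, so $A$ is meagre in $V$. Baire's theorem and (F1) show that $N:=\operatorname{cl}A$ has smaller dimension than $V$.

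Put $\rho(y,\xi):=\min\{d(y,N),e(y,\xi)\}$. At points with $y\notin N$ both terms are continuous. At points with $y\in N$, continuity follows from $0\le\rho\le d(\cdot,N)$. Since $\rho$ vanishes wherever $\gamma$ does, (3) applies. □

## 3 Exactness in probability

We allow $H\ge2$ stages. Let $\Omega=\Omega_1\times\dots\times\Omega_{H-1}$ be a product of measurable spaces, and let $\mathrm P$ be generated by transition kernels. This is no restriction if $H=2$ or if the factors are standard Borel spaces.

A *policy* is a map $\mathbf z=(\mathbf z_1,\dots,\mathbf z_H)$ in which $\mathbf z_i$ is a measurable function of $(\omega_1,\dots,\omega_{i-1})$ with values in $D_i\subset\mathbb R^{n_i}$. Put $D:=D_1\times\dots\times D_H$. The original problem minimizes $\mathrm E[f(\mathbf z(\omega),\omega)]$ subject to $G(\mathbf z(\omega),\omega)=0$ a.s., and we denote its value by $\operatorname{val}$. The penalized problem minimizes $\mathrm E[f+\mu\psi(G)]$ over all policies. For $H=2$ we recover the problems of Section 1.

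**Theorem 3.1 (Exactness in probability).** *In the affine or the subanalytic setting, suppose that:*

1. *the sets $D_i$ are nonempty, compact and tame, $f$ and $G$ are measurable in $\omega$, and $G(\cdot,\omega)$ is nonnegative, continuous and tame for each $\omega$;*

2. *there is an integrable function $L$ such that $|f(z,\omega)|+\psi(G(z,\omega))\le L(\omega)$ and*
$$
|f(z,\omega)-f(z',\omega)|+|\psi(G(z,\omega))-\psi(G(z',\omega))|\le L(\omega)\,\psi(|z-z'|)
$$
*for all $z,z'\in D$ and all $\omega$;*

3. *some policy satisfies $G=0$ almost surely.*

*Then the penalized problem has a solution for each $\mu\ge1$, and every solution satisfies $\mathrm E[f]\le\operatorname{val}$. For each $\varepsilon>0$ there is $\bar\mu<\infty$ such that every solution $\mathbf z$ with $\mu\ge\bar\mu$ satisfies*

$$
\mathrm P\big(G(\mathbf z(\omega),\omega)=0\big)\ge1-\varepsilon .
$$

**Remark 3.1.** Assumption 2 holds for every profile if $f$ and $G$ have integrable bounds and integrable Lipschitz constants. Under (2), Hölder continuity with a fixed exponent may replace Lipschitz continuity. The objective need not be tame. The number of pieces, the degrees and the error bound constants of $G(\cdot,\omega)$ may all be unbounded in $\omega$.

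The residual (1) is piecewise affine if $T$ is affine in $(x,\xi)$, $\mathcal Z(\omega)$ is a nonempty polyhedron, and $\mathcal Y(\cdot,\omega)$ has nonempty values and a convex polyhedral graph. No monotonicity is needed. With $\psi(t)=t$, the theorem also covers feasible multistage linear and mixed-integer programs with bounded variables, integrable coefficients and penalized slacks. The slacks are exactly zero with probability tending to one, without relatively complete recourse.

The idea of the proof is to move the decision to a tame set of least dimension among those that are as close to it as a typical violation. By Lemma 2.1, this single move repairs all but a vanishing share of the scenarios. The choice of this set imitates specialization in the real spectrum (Ref. 20, Chapter 7).

*Proof.* **Step 0: dynamic programming.** A *node* of stage $i$ is a history $w=(\omega_1,\dots,\omega_{i-1})$. The root is the empty history, and the nodes of stage $H$ are the scenarios. Write $\mathrm P_w$ and $\mathrm E_w$ for the conditional law and expectation, and $w'$ for the random successor of $w$. The scenarios passing through a node with $\mathrm E_wL=\infty$ form a null set. After setting $f=G=L=0$ on it, we have $\mathrm E_wL<\infty$ at every node.

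Starting from $h_H:=f/\mu+\psi(G)$, define

$$
\hat h_i(y,w):=\min_{\xi\in D_i}h_i((y,\xi),w),\qquad h_i(y,w):=\mathrm E_w[\hat h_{i+1}(y,w')] .
$$

Thus $h_i$ depends on the first $i$ decisions, and $\hat h_i$ on the first $i-1$. By backward induction these functions are measurable in $w$ and have the modulus of continuity $(\mathrm E_wL)\psi$ in $y$. The minimizers can be chosen measurably (Ref. 21, Theorem 18.19). Hence an optimal policy exists, and the optimal value is $\mu\hat h_1$. Comparison with feasible policies shows that every solution satisfies

$$
\mathrm E[f]\le\operatorname{val},\qquad \mathrm E[\psi(G)]\le 2\,\mathrm E[L]/\mu . \tag{4}
$$

Now fix $\mu_k\to\infty$ and corresponding solutions $\mathbf z^k$. Denote the value functions by $h_i^k$ and $\hat h_i^k$, and put

$$
g_k(\omega):=\psi(G(\mathbf z^k(\omega),\omega)),\qquad J_k(w):=\mathrm E_w\big[f(\mathbf z^k(\omega),\omega)/\mu_k+g_k(\omega)\big].
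$$

We must show that $\mathrm P(g_k>0)\to0$. All index sets below are infinite subsets of $\mathbb N$.

A *scale* at the node $w$ is a nonnegative sequence $(\sigma_k)_{k\in K}$ with

$$
\inf_{k\in K}\mathrm P_w(g_k\ge\sigma_k)>0.
$$

The zero sequence is a scale. Subsequences of scales and maxima of two scales are again scales.

Let $x_k\in D_1\times\dots\times D_j$. An *anchor* for $(x_k)$ at $w$ consists of a compact tame subset $V$ of this product, points $y_k\in V$ and numbers $\tau_k>0$, $k\in K$, with two properties. First,

$$
\psi(|y_k-x_k|)=O(\tau_k). \tag{5}
$$

Second, for every compact tame $N\subset V$ with $\dim N<\dim V$, and every scale $(\sigma_k)_{k\in K'}$ at $w$ with $K'\subset K$,

$$
\frac{\psi(d(y_k,N))}{\tau_k+\sigma_k}\to\infty\quad\text{along }K'. \tag{6}
$$

For $N=\emptyset$, property (6) says that $\tau_k+\sigma_k\to0$. An anchor remains an anchor when $K$ is reduced.

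We prove two statements for every node $w$ of stage $i$, by backward induction.

$(\mathrm I_i)$ For each anchor of $(\mathbf z_1^k,\dots,\mathbf z_i^k)(w)$ at $w$,

$$
h_i^k(y_k,w)\le J_k(w)-\mathrm E_w\min\{g_k,\tau_k\}+o(\tau_k).
$$

$(\mathrm{II}_i)$ For each anchor of $(\mathbf z_1^k,\dots,\mathbf z_{i-1}^k)(w)$ at $w$, the same bound holds for $\hat h_i^k(y_k,w)$.

In each step, $x_k$ denotes the sequence being anchored.

**Step 1: $(\mathrm I_H)$ holds.** Here $w$ is a scenario, so the numbers $g_k=g_k(w)$ form a scale. Assumption 2 and (5) give $\psi(G(y_k,w))=O(g_k+\tau_k)$. Apply Lemma 2.1 with $m=0$ and $\gamma=G(\cdot,w)$ on $V$. Whenever $G(y_k,w)>0$, it yields

$$
\psi(d(y_k,N))\le\kappa\,\psi(G(y_k,w)).
$$

By (6) this happens only finitely often. For large $k$, therefore,

$$
h_H^k(y_k,w)=f(y_k,w)/\mu_k\le J_k(w)-g_k+O(\tau_k/\mu_k),
$$

which implies $(\mathrm I_H)$.

**Step 2: $(\mathrm I_i)$ implies $(\mathrm{II}_i)$.** It suffices to obtain the bound along some subset of $K$, because the argument then applies to every reduction of $K$. Put $\xi_k:=\mathbf z_i^k(w)$. Consider all pairs formed by a compact tame set $W\subset V\times D_i$ and a scale $(\sigma_k)_{k\in K'}$ at $w$, with $K'\subset K$, such that

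$$
\psi\big(d((y_k,\xi_k),W)\big)=O(\tau_k+\sigma_k)\quad\text{along }K'. \tag{7}
$$

One such pair is $V\times D_i$ with the zero scale. Choose a pair with $\dim W$ minimal, and put $\lambda_k:=\max\{\tau_k,\sigma_k\}$. By (6) we have $\lambda_k\to0$, so $W\ne\emptyset$.

Apply Lemma 2.1 with $\gamma=d(\cdot,W)$. By (6) and (7), the minimum in the lemma is eventually attained by its second term, and so $\psi(d(\xi_k,W_{y_k}))=O(\lambda_k)$. After dropping finitely many indices, we find points $\eta_k$ with

$$
(y_k,\eta_k)\in W,\qquad \psi(|\eta_k-\xi_k|)=O(\lambda_k).
$$

The set $W$, the points $(y_k,\eta_k)$ and the numbers $\lambda_k$ form an anchor for $(x_k,\xi_k)$ at $w$. Property (5) is clear. Suppose that (6) failed for some $N\subset W$ and some scale $\sigma'$. By subadditivity, $N$ and the scale $\max\{\sigma,\sigma'\}$ would then satisfy (7) along a subsequence. This contradicts the minimality of $\dim W$.

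Statement $(\mathrm I_i)$ now gives

$$
\hat h_i^k(y_k,w)\le h_i^k((y_k,\eta_k),w)\le J_k(w)-\mathrm E_w\min\{g_k,\lambda_k\}+o(\lambda_k).
$$

With $c:=\inf_k\mathrm P_w(g_k\ge\sigma_k)>0$, we have

$$
\mathrm E_w\min\{g_k,\lambda_k\}\ge\mathrm E_w\min\{g_k,\tau_k\}+c(\lambda_k-\tau_k).
$$

The remainder $o(\lambda_k)$ is at most $o(\tau_k)+c(\lambda_k-\tau_k)$ for large $k$. This proves $(\mathrm{II}_i)$.

**Step 3: $(\mathrm{II}_{i+1})$ implies $(\mathrm I_i)$.** Given an anchor at $w$, define for each successor $w'$

$$
\Delta_k(w'):=\frac{\hat h_{i+1}^k(y_k,w')-J_k(w')+\mathrm E_{w'}\min\{g_k,\tau_k\}}{\tau_k}. \tag{8}
$$

We need $\limsup\mathrm E_w\Delta_k\le0$. Since $\hat h^k_{i+1}(x_k,w')\le J_k(w')$, property (5) gives the integrable bound $\Delta_k\le1+C\,\mathrm E_{w'}L$ for some constant $C$. It is thus enough to show that $\mathrm P_w(\Delta_k>\delta)\to0$ for each $\delta>0$.

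Suppose instead, after reducing $K$, that $\mathrm P_w(\Delta_k>\delta)\ge2p>0$ for all $k\in K$. For $j\ge1$ choose quantiles $s_{j,k}\ge0$ with

$$
\mathrm P_w(g_k>s_{j,k})\le p\,4^{-j}\le\mathrm P_w(g_k\ge s_{j,k}).
$$

For each $j$, the sequence $(s_{j,k})_k$ is a scale at $w$. By Markov's inequality, the successors with $\mathrm P_{w'}(g_k>s_{j,k})>2^{-j}$ have probability at most $p\,2^{-j}$. Hence each event

$$
\big\{w'\ \big|\ \Delta_k(w')>\delta,\ \ \mathrm P_{w'}(g_k>s_{j,k})\le2^{-j}\text{ for all }j\ge1\big\},\qquad k\in K,
$$

has probability at least $p$. Some fixed $w'$ therefore belongs to these events for all $k$ in an infinite set $K'$.

Let $\sigma$ be a scale at $w'$ indexed by a subset of $K'$. If $j$ is so large that $2^{-j}<\inf_k\mathrm P_{w'}(g_k\ge\sigma_k)$, then $\sigma_k\le s_{j,k}$ for all its indices. Thus (6) at $w$ implies (6) at $w'$, and our anchor, restricted to $K'$, is an anchor at $w'$. Statement $(\mathrm{II}_{i+1})$ gives $\limsup_{K'}\Delta_k(w')\le0$, a contradiction.

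**Step 4: conclusion.** Suppose that $\mathrm P(g_k>0)\ge2c>0$ along a subsequence. Choose $\tau_k>0$ with $\mathrm P(g_k\ge\tau_k)\ge c$. By (4), every scale at the root tends to zero, including $(\tau_k)$. Hence $V=\mathbb R^0$ and $(\tau_k)$ form an anchor for the empty list of decisions. At the root $\hat h_1^k=J_k$ by optimality, so $(\mathrm{II}_1)$ yields $0\le-c\tau_k+o(\tau_k)$. This is impossible. □

We return to $H=2$. Put

$$
r(x,\omega):=\min_{\xi\in D_2}\psi(G(x,\xi,\omega)),\qquad v(x):=\mathrm P(r(x,\omega)>0),\qquad X_0:=\{x\in D_1\mid v(x)=0\}.
$$

Thus $v(x)$ is the probability that the design $x$ admits no feasible equilibrium. The counterexample of Ref. 1 has infeasible designs with arbitrarily small $v$. The next result shows that this is the only obstruction to reaching feasible designs at a finite parameter.

**Corollary 3.1 (Exactness and error bounds).** *Let $H=2$. Under the assumptions of Theorem 3.1, the following are equivalent:*

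*(a) there is $\varepsilon>0$ such that $v(x)\ge\varepsilon$ for all $x\in D_1\setminus X_0$;*

*(b) for every objective $f$ satisfying assumptions 1 and 2, all solutions of $(\mathrm{SMPEC})_\mu$ have $x\in X_0$ once $\mu$ is large enough;*

*(c) there is $\kappa$ such that $\psi(\operatorname{dist}(x,X_0))\le\kappa\,\mathrm E[r(x,\omega)]$ for all $x\in D_1$.*

*If they hold and $f$ depends on $x$ only, then* (SMPEC) *and $(\mathrm{SMPEC})_\mu$ have the same solutions for large $\mu$.*

*Proof.* The set $X_0$ is nonempty, and it is closed because $\mathrm E[r(\cdot,\omega)]$ is continuous. Theorem 3.1 shows that (a) implies (b).

Assume (b) and take $f=-\psi(\operatorname{dist}(x,X_0))$. For large $\mu$ the penalized value is zero, which gives (c) with $\kappa=\mu$.

Assume (c) and let $x\notin X_0$. Almost surely $r(x,\omega)\le L(\omega)\psi(\operatorname{dist}(x,X_0))$, so

$$
1\le\kappa\,\mathrm E\big[L\,\mathbf 1_{\{r(x,\omega)>0\}}\big].
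$$

Since $L$ is integrable, $v(x)$ is bounded away from zero. This is (a).

Finally, if $f$ depends on $x$ only, a penalized solution with $x\in X_0$ has zero residual almost surely. The last claim follows. □

**Remark 3.2.** For $\psi(t)=t$, the corollary says exactly when Hoffman's error bound (Ref. 22) holds in the mean, on a compact polyhedron, for a random linear system with integrable coefficients. For $\psi=\psi_*$, Jensen's inequality turns (c) into $\mathrm E[\min_\xi G]\ge c\operatorname{dist}(x,X_0)^\kappa$ with $c>0$. So (a) implies a Łojasiewicz inequality for the mean residual, although that function need not be subanalytic.

## 4 Application to stress-constrained trusses

Problem $(\mathcal W)$ of Ref. 1 asks for bar volumes $x\ge0$ of least total volume $1^Tx$ that are almost surely *safe* for a random load $F(\omega)\in\mathbb R^m$. Safety means that the minimizer $s$ of the complementary energy $\sum_is_i^2/(2E_0x_i)$, subject to $\sum_iB_i^Ts_i=F(\omega)$, exists and satisfies $|s_i|\le\bar\sigma x_i$. Here $E_0$ is Young's modulus, $\bar\sigma$ is the stress limit, the $B_i$ are row vectors, and $s_i=0$ when $x_i=0$.

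By the optimality conditions, $x$ is safe if and only if some displacement $u$ makes the following function vanish:

$$
G(x,u,\omega):=\Big|\sum_iE_0x_iB_i^TB_iu-F(\omega)\Big|+\sum_ix_i\max\{E_0|B_iu|-\bar\sigma,0\}.
$$

Such a $u$ may be replaced by its orthogonal projection onto the span of $\{B_i^T\mid x_i>0\}$. The stress limits bound this projection, and there are finitely many supports. We may therefore require $|u|\le R$, where $R$ depends only on the $B_i$, $E_0$ and $\bar\sigma$.

**Proposition 4.1.** *Let $F$ be measurable, and let $(\mathcal W)$ have a feasible design of volume $M$. Let $(x_\mu,\mathbf u_\mu)$ minimize*

$$
1^Tx+\mu\,\mathrm E\big[\psi_*\big(G(x,\mathbf u(\omega),\omega)\big)\big]
$$

*subject to $x\in[0,M]^n$ and $|\mathbf u(\omega)|\le R$. Then $1^Tx_\mu\le\operatorname{val}(\mathcal W)$, and the probability that $x_\mu$ is safe tends to one as $\mu\to\infty$.*

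*Proof.* The function $G(\cdot,\omega)$ is semialgebraic, with a Lipschitz constant independent of $\omega$. Feasibility makes $F$ essentially bounded. Theorem 3.1 applies in the subanalytic setting. □

Safety here includes the stress limit in every bar that is present, however thin.

## 5 Penalties that remain inexact

Condition (2) cannot be weakened, even for convex problems with a trivial lower level.

**Theorem 5.1 (Necessity of (2)).** *Let the profile $\psi$ violate (2). There is a feasible problem on $[0,1]^3$ with a linear objective, countably many scenarios, one affine or convex quadratic inequality per scenario, and uniformly Lipschitz residuals, with the following property. For every $\mu>0$, every solution of $(\mathrm{SMPEC})_\mu$ is infeasible with probability at least $1/3$.*

*Proof.* The ratio $\psi(t)/\psi(t^2)$ is unbounded near zero. Choose $t_j\in(0,2^{-j}]$, $j\ge1$, with

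$$
\psi(t_j^2)<4^{-j}\psi(t_j).
$$

Give each of the scenarios $-1$ and $0$ probability $1/3$, and give scenario $j\ge1$ probability $4^{-j}$. Put $f=-x_1$ and

$$
G(x,-1)=x_3,\qquad G(x,0)=(x_2^2-x_3)_+,\qquad G(x,j)=\big(t_j(2^jx_1-1)-x_2\big)_+ .
$$

The origin is feasible.

On the face $x_2=0$ it is optimal to take $x_3=0$, and the penalized objective becomes

$$
\varphi(x_1)=-x_1+\mu\sum_{j\ge1}4^{-j}\psi\big(t_j(2^jx_1-1)_+\big).
$$

We have $\varphi(0)=0$, while $\varphi(2^{-j})\le-2^{-j}+\mu\psi(1)4^{-j}<0$ for large $j$. Moreover, $\varphi$ is continuous, and it is concave on each interval $[2^{-j},2^{1-j}]$. Its minimum is therefore attained at $x_1=2^{1-j}$ for some $j\ge1$.

At this point raise $x_2$ from $0$ to $t_j$. Scenario $0$ adds $\mu\psi(t_j^2)/3$ to the objective, scenario $j$ saves $\mu4^{-j}\psi(t_j)$, and no other term increases. The objective strictly decreases. Hence every solution has $x_2>0$, and so it violates the constraint of scenario $-1$ or that of scenario $0$. □

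**Remark 5.1.** This failure is specific to infinitely many scenarios. A profile equal to $\exp(-\sqrt{\ln(1/t)})$ near zero dominates every positive power there. By (F2) it is exact for every compact subanalytic problem with a Lipschitz objective and finitely many scenarios. Yet it violates (2).

In Ref. 1 the joint constraints are kept as almost sure constraints of the penalized problem. For Theorem 3.1 it is essential to penalize them as well.

**Example 5.1.** Let $\omega$ be uniform on $[0,1]$, $x\in[0,1]^2$, $\xi\in[0,1]$, $f=-x_1$ and $\mathcal Y=\{0\}$, and let

$$
\mathcal Z(\omega)=\{(x,\xi)\mid\xi=x_2\ge2\omega x_1-\omega^2\}.
$$

All data are polyhedral. Imposed almost surely, the joint constraint reads $\xi=x_2\ge x_1^2$. If only the equilibrium residual $|\xi|$ is penalized, with $\psi(t)=t$ and $\mu\ge1$, the solution has $\xi=1/(4\mu^2)$. It is out of equilibrium with probability one.

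## 6 Discretization and stationary points

Throughout this section $H=2$. In Example 5.1 of Ref. 1, the exact penalty parameter of a sampled problem grows in proportion to the sample size. We show that the parameter needed for a fraction $1-\varepsilon$ of the scenarios stays bounded.

For an integer $\ell\ge1$, let $\delta_\ell(\mathrm P,\mathrm Q)$ be the supremum of $|\mathrm P(A)-\mathrm Q(A)|$ over all Boolean combinations $A$ of at most $\ell$ polynomial inequalities of degree at most $\ell$.

**Theorem 6.1 (Distribution sensitivity).** *Let the assumptions of Theorem 3.1 hold with $L$ constant. Let $\Omega$ be a semialgebraic set with its Borel $\sigma$-algebra, let $D$ be semialgebraic, and let $G$ be semialgebraic jointly in $(x,\xi,\omega)$. Then for each $\varepsilon>0$ there is $\ell$ with the following property.*

*Suppose that* (SMPEC) *is feasible for the probability measure $\mathrm Q$, that $\delta_\ell(\mathrm P,\mathrm Q)\le1/\ell$, and that $\mu\ge\ell$. Then every solution $(x,\boldsymbol\xi)$ of the problem penalized under $\mathrm Q$ satisfies $\mathrm Q(G>0)\le\varepsilon$ and $v(x)\le\varepsilon$, where $v$ is computed under $\mathrm P$.*

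*Proof.* Otherwise there are counterexamples $\mathrm Q_k$, $\mu_k$, $(x_k,\boldsymbol\xi_k)$ for $\ell=k$. Then $\mathrm Q_k-\mathrm P\to0$ uniformly on every semialgebraic family of sets. The sets $\{\omega\mid\min_\xi G(x,\xi,\omega)>0\}$ form such a family. It therefore suffices to prove that $\mathrm Q_k(g_k>0)\to0$, with $g_k$ as before.

We follow the proof of Theorem 3.1, using $\mathrm Q_k$ at the root for the $k$-th term of each sequence. In the subanalytic setting we read "tame" as "semialgebraic". Steps 0, 2 and 4 never compare the measures for different $k$, so only $(\mathrm I_1)$ needs a new proof. Fix an anchor $V$, $y_k$, $\tau_k$ for $(x_k)$.

Let $W_y(\omega)$ and $N(\omega)$ be the sets constructed in Lemma 2.1 for $\gamma=G(\cdot,\omega)$ on $V\times D_2$. By construction they depend semialgebraically on $\omega$. Let $U_j$ be the set of those $\omega$ for which

$$
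\min\{d(y,N(\omega)),\,d(\xi,W_y(\omega))\}\le j\,G(y,\xi,\omega)^{\theta_j}\quad\text{on }V\times D_2,
$$

where $\theta_j=1$ in the affine setting and $\theta_j=1/j$ otherwise. The sets $U_j$ are semialgebraic, and they increase to $\Omega$ by (F2). For fixed $j$ there is a constant $M$ such that, for each $k$ and each $\omega\in U_j$, at least one of the following holds:

$$
\psi\big(d(y_k,N(\omega))\big)\le M(g_k(\omega)+\tau_k), \tag{9}
$$

$$
\psi\big(d(\boldsymbol\xi_k(\omega),W_{y_k}(\omega))\big)\le M(g_k(\omega)+\tau_k). \tag{10}
$$

The $\mathrm Q_k$-probability of (9) tends to zero. Indeed, suppose that it is at least $2p>0$ along a subsequence. Choose a scale $(s_k)$ with $\mathrm Q_k(g_k>s_k)\le p\le\mathrm Q_k(g_k\ge s_k)$. The sets

$$
\{\omega\mid\psi(d(y_k,N(\omega)))\le M(s_k+\tau_k)\}
$$

have $\mathrm Q_k$-probability at least $p$. As sublevel sets of $d(y_k,N(\cdot))$, they belong to one semialgebraic family, so their $\mathrm P$-probability is eventually at least $p/2$. Some $\omega$ lies in infinitely many of them, which contradicts (6).

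By (4) and (6), we also have $M(g_k+\tau_k)<\psi(1)$ with $\mathrm Q_k$-probability tending to one. Where this and (10) hold, move the state to a nearest point of $W_{y_k}(\omega)$. For a constant $M'$ and $\mu_k\ge M'$, the quantity (8) then satisfies

$$
\tau_k\Delta_k\le\frac{M'(g_k+\tau_k)}{\mu_k}-g_k+\min\{g_k,\tau_k\}\le\frac{2M'\tau_k}{\mu_k}.
$$

Everywhere else $\Delta_k\le C$, with $C$ independent of $j$ and $k$. Thus

$$
\limsup_k\int\Delta_k\,d\mathrm Q_k\le C\,\mathrm P(\Omega\setminus U_j).
$$

Letting $j\to\infty$ proves $(\mathrm I_1)$. □

The empirical measures of an independent sample from $\mathrm P$ almost surely give feasible problems, and $\delta_\ell\to0$ almost surely for each $\ell$ (Ref. 23). One deterministic parameter $\mu=\ell$ therefore serves all sufficiently large samples.

Local algorithms deliver stationary points rather than global solutions. For piecewise affine residuals these are enough, provided that the residual tends to zero. We now take $\psi(t)=t$ and $D=\mathbb R^n\times\mathbb R^m$, so that all constraints are included in $G$. We write $\partial$ for the Clarke subdifferential in $(x,\xi)$. The proof is related to lexicographic differentiation (Ref. 24).

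**Theorem 6.2 (Stationary points).** *Let $f$ and $G\ge0$ be measurable in $\omega$ and Lipschitz in $(x,\xi)$ with an integrable constant, and let each $G(\cdot,\omega)$ be piecewise affine. Let $\mu_k\to\infty$, let $(x_k)$ be bounded, and let $\boldsymbol\xi_k$ be measurable. Suppose that there are measurable selections $(a_k,b_k)\in\partial f$ and $(p_k,q_k)\in\partial G$ at $(x_k,\boldsymbol\xi_k(\omega),\omega)$ with*

$$
\big|\mathrm E[a_k+\mu_kp_k]\big|+\mathrm E|b_k+\mu_kq_k|=o(\mu_k).
$$

*If $G_k:=G(x_k,\boldsymbol\xi_k(\cdot),\cdot)$ tends to zero in probability, then $\mathrm P(G_k=0)\to1$.*

*Proof.* Division by $\mu_k$ gives $\mathrm E[p_k]\to0$ and $\mathrm E|q_k|\to0$. It suffices to prove the claim along some subsequence of any given subsequence. We may therefore assume that $x_k\to\bar x$, that $G_k\to0$ and $q_k\to0$ almost surely, and that

$$
x_k-\bar x=\sum_{j=1}^{\nu}t_{j,k}e_j,\qquad t_{j,k}>0,\qquad t_{j+1,k}/t_{j,k}\to0,
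$$

with orthonormal vectors $e_j$ and $0\le\nu\le n$. To obtain this expansion, take a limit direction $e_1$ of $x_k-\bar x$, project onto $e_1^\perp$, and repeat until the remainder vanishes along a subsequence.

Fix $\omega$ with $G_k(\omega)\to0$ and $q_k(\omega)\to0$. The vector $(p_k,q_k)$ is a convex combination of the gradients of the affine pieces active at $(x_k,\boldsymbol\xi_k(\omega))$. Every subsequence has a further subsequence on which the active pieces are the same and the weights converge. The limit weights define an affine function with gradient $(p,0)$, where $p=\lim p_k(\omega)$. Its value at $(x_k,\boldsymbol\xi_k(\omega))$ is $G_k(\omega)$. Since $G_k(\omega)\to0$, along this further subsequence

$$
0\le G_k(\omega)=p^T(x_k-\bar x)=\sum_jt_{j,k}\,p^Te_j. \tag{11}
$$

Suppose that $p_k^Te_i\to0$ almost surely for all $i<j$. Then (11) shows that $\liminf_kp_k^Te_j\ge0$ almost surely. The $p_k$ have an integrable bound and $\mathrm E[p_k]\to0$, so $\mathrm E|p_k^Te_j|\to0$. Along a subsequence, $p_k^Te_j\to0$ almost surely.

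After $\nu$ such steps, the sum in (11) is always zero. Hence, for almost every $\omega$, there is no subsequence on which $G_k(\omega)>0$. This gives $\mathrm P(G_k>0)\to0$. □

## 7 Concluding remarks

The results are qualitative, and no rate holds under the assumptions of Theorem 3.1. Take $\psi(t)=t$, $\xi\in[0,1]$, $f=-\xi$ and $G=\alpha(\omega)\xi$ with $0<\alpha\le1$. The violation probability is at least $\mathrm P(\alpha<1/\mu)$, which can tend to zero arbitrarily slowly. Rates under assumptions on the distribution remain to be found.

In the subanalytic setting we have treated global solutions only. A profile satisfying (2) has infinite slope at zero, so the argument of Theorem 6.2 does not carry over to it. We also leave open whether Theorem 6.1 extends to the scenario trees used to discretize problems with more than two stages.
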